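# Beyond the minimax rate for hierarchical expected improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical expected improvement (HEI) method of Chen, Mak and Wu (2019) minimizes a black-box function through a closed-form acquisition function. For objectives in a kernel space of smoothness $\nu$ in $d$ dimensions, its known unconditional rate is $n^{-\min(\nu,1)/d}$ up to logarithms. Fixed-prior expected improvement was recently shown to reach the minimax rate $n^{-\nu/d}$. We prove that HEI is faster than this on every individual objective. With estimated length-scales and no stability condition, its error is $o(n^{-\nu/d})$, and it is polynomially smaller for most sample sizes on a logarithmic scale. We then introduce a variant in which every second query maximizes HEI over a small random cube. Its error is at most $n^{-4\nu/d+o(1)}$ along a subsequence for every objective, and along the full sequence whenever the near-optimal sets have a well-defined dimension. Lower bounds show that no sequential method improves the $o(n^{-\nu/d})$ bound or the exponent $4\nu/d$ over the whole space.

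*Keywords:* Bayesian Optimization, Convergence Rates, Expected Improvement, Gaussian Process, Hierarchical Modeling.

## 1 Introduction

Bayesian optimization is a standard tool for problems in which each function value requires a costly simulation. The task is to find
$$x^*\in\operatorname*{argmin}_{x\in\Omega}f(x),\qquad \Omega\subset\mathbb R^d, \tag{1}$$
from noiseless evaluations at sequentially chosen points $x_1,x_2,\dots$. Progress is measured by the optimization gap $r_n=y_n^*-f(x^*)$, where $y_n^*=\min_{i\le n}f(x_i)$.

The expected improvement (EI) method (Jones et al., 1998) selects these points using a Gaussian process (GP) model. When the process variance is estimated by maximum likelihood, EI may miss the optimum (Bull, 2011). The HEI method of Chen et al. (2019), which extends Benassi et al. (2011), assigns this variance a prior whose scale grows with $n$. For every $f$ in the reproducing kernel Hilbert space (RKHS), their Theorem 1 gives $r_n=O(n^{-\min(\nu,1)/d})$ up to logarithms. Their Theorem 2 gives $O(n^{-\nu/d})$ if the queries satisfy the stability condition of Wynne et al. (2021), which they do not prove for HEI.

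Later work reached this rate for other methods. Iwazaki (2025) obtained it up to logarithms for the upper confidence bound rule GP-UCB, and Vazquez and Petit (2026) obtained $O(n^{-\nu/d})$ for EI with a fixed prior. To our knowledge, this is the best rate available for an EI method on the whole RKHS. It matches the minimax lower bound of Bull (2011).

That lower bound, however, uses a different objective for each $n$, whereas the theorems above describe one objective as $n$ grows. We show that a single objective cannot remain so hard. To hide its minimum from $n$ queries, it must confine its low values to a small set, which makes the later search easier. This yields faster rates for the original HEI, and the optimal exponent $4\nu/d$ for a randomized variant.

The closest idea we know is due to Liu (2027). That paper uses local polynomial approximations of a single objective across scales to remove a logarithm from the cumulative regret of GP-UCB at $\nu=d$. Fast rates under assumptions on the shape of the minimum have a longer history (Munos, 2011; de Freitas et al., 2012). The distinction between minimax and individual rates is familiar in learning theory (Antos and Lugosi, 1998).

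Section 2 reviews HEI, and Section 3 presents the randomized variant. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background and Motivation

### 2.1 Hierarchical Expected Improvement

The model is $f(x)=\mathbf p(x)^\top\beta+Z(x)$. Here $\mathbf p$ consists of $q$ basis functions, $Z\sim\mathrm{GP}(0,\sigma^2K_\theta)$, and $K_\theta(x,z)=\Psi((x-z)/\theta)$, with componentwise division and $\Psi(0)=1$. At step $n$, the prior on $\beta$ is flat and the prior on $\sigma^2$ is inverse-Gamma with shape $a$ and scale $b_n$.

Let $\hat f_n(x)$ and $\sigma^2s_n^2(x)$ be the universal kriging predictor and its variance. Let $\hat\sigma_n^2$ be the maximum likelihood estimate of $\sigma^2$. All are computed at the current length-scale estimate $\theta_n$. Put
$$\nu_n=2a+n-q,\qquad \tilde\sigma_n^2=(2b_n+n\hat\sigma_n^2)/\nu_n,\qquad I_n(x)=y_n^*-\hat f_n(x).$$
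The acquisition function is
$$\mathrm{HEI}_n(x)=\mathbb E\big(I_n(x)+\tilde\sigma_ns_n(x)W_n\big)_+, \tag{2}$$
where $W_n$ has Student's $t$-distribution with $\nu_n$ degrees of freedom. The data-size-dependent method, **HEI-DSD**, takes $b_n=\Theta(n)$ and chooses $x_{n+1}$ to maximize (2) over $\Omega$.

### 2.2 Rates for a Single Objective

A gap sequence need not follow one power law, so we use two exponents:
$$\underline\alpha=\liminf_{n\to\infty}\frac{\log(1/r_n)}{\log n},\qquad \overline\alpha=\limsup_{n\to\infty}\frac{\log(1/r_n)}{\log n}.$$
Thus $r_n\le n^{-\alpha}$ holds for all large $n$ if $\alpha<\underline\alpha$, and infinitely often if $\alpha<\overline\alpha$. We set $1/0=\infty$. A minimax upper bound says only that both exponents are at least $\nu/d$.

Rescale so that $\Omega\subset[0,1]^d$. A *cell* is a closed dyadic subcube of $[0,1]^d$ that meets $\Omega$. Write $\Delta=f-f(x^*)$, and let $M(h)$ count the cells of side $h$ that meet $\{x\in\Omega:\Delta(x)\le h^\nu\}$. Define
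$$\underline D=\liminf_{h\to0}\frac{\log M(h)}{\log(1/h)},\qquad \overline D=\limsup_{h\to0}\frac{\log M(h)}{\log(1/h)}.$$
These numbers lie in $[0,d]$ and are versions of the near-optimality dimension (Bubeck et al., 2011; Munos, 2011).

We call $f$ *regular* if $\underline D=\overline D$, whatever the common value. For example, $f$ is regular if $\Delta$ is comparable to a power of the distance to a set that has a box-counting dimension.

## 3 Methodology and Algorithm

The $\epsilon$-greedy method of Bull (2011) spreads random queries over all of $\Omega$. We instead randomize near the existing design, which already concentrates where $f$ is low. Distances are in the maximum norm, and $B(x,h)$ is the closed ball of radius $h$ about $x$.

> **Algorithm 1: HEI with local probes (HEI-LP)**
>
> Use the model and priors of HEI-DSD, and alternate between two kinds of step.
>
> **Global step.** Maximize $\mathrm{HEI}_n$ over $\Omega$.
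>
> **Local step.** Maximize $\mathrm{HEI}_n$ over the region of the active probe. If no probe is active, first start one:
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$, and $j,j'$ uniformly from $\{0,\dots,\lceil\log^2n\rceil\}$, all independently.
> 2. Draw a center $z$ uniformly from $\Omega\cap B(x_i,2^{-j})$.
> 3. Use the region $\Omega\cap B(z,2^{-j'})$ for $\lceil\log^2n\rceil$ local steps.

Every query after the initial design maximizes the same closed-form criterion. The algorithm needs neither the norm of $f$ nor $\underline D$ and $\overline D$.

Global and local EI steps are also alternated by Diouane et al. (2023), whose trust region follows the current iterate. Random sampling among potential optimizers is used by Malherbe and Vayatis (2017) for Lipschitz functions.

## 4 Convergence Analysis

Let $\Omega$ be compact and convex with nonempty interior, and put $m=\nu+d/2$.

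**Assumption 1.** $\Psi$ is continuous and integrable, and its Fourier transform lies between two positive multiples of $(1+\|\xi\|^2)^{-m}$.

**Assumption 2.** The estimates satisfy $\theta^L\le\theta_n\le\theta^U$ for fixed positive vectors $\theta^L,\theta^U$. The shape $a>0$ is constant, and $b_n=\Theta(n)$. The basis functions lie in the RKHS $\mathcal H$ of $K_{\theta^U}$ on $\Omega$. The initial design has $n_{\rm ini}\ge q+2$ distinct points and a model matrix of rank $q$.

This is the finite-smoothness setting of Chen et al. (2019), and it includes all Matérn kernels. Length-scale estimates and tie-breaking may follow any measurable rules. We write $\|\cdot\|$ for the norm of $\mathcal H$.

Our first result says that, after a burn-in, an objective has at most one episode in which its gap exceeds a given multiple of the minimax rate.

**Theorem 1.** *Under Assumptions 1 and 2, run HEI-DSD or HEI-LP. For each $R$ there are constants $C$ and $A$ such that every $f$ with $\|f\|\le R$ has the following properties.*

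*(i) $r_n\le Cn^{-\nu/d}$ for all $n$.*

*(ii) Let $0<\epsilon\le1/2$. If $r_n>\epsilon n^{-\nu/d}$ for some $n\ge\epsilon^{-A}$, then $r_N\le\epsilon N^{-\nu/d}$ for all $N\ge\epsilon^{-A}n$. In particular,*
$$r_n=o(n^{-\nu/d}).$$

*(iii) If $f$ is regular, then $\underline\alpha\ge\nu/d+\delta_0$, where $\delta_0>0$ depends only on $\nu$ and $d$.*

The proof is in Appendix A.2. Part (i) adapts the result of Vazquez and Petit (2026) to HEI and removes the stability condition. Parts (ii) and (iii) go beyond it. Taking $\epsilon=N^{-\delta}$ in (ii) gives, for every $\delta>0$,
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\mathbf 1\{r_n>n^{-\nu/d-\delta}\}}{n}\le2A\delta. \tag{3}$$
So every objective gains a power $n^{-\delta}$ outside a set of sample sizes of upper logarithmic density $O(\delta)$.

The next result gives an explicit exponent for the unmodified method.

**Theorem 2.** *Under Assumptions 1 and 2, suppose $d\ge2$ or $\nu\ge1/2$. For every $f\in\mathcal H$, HEI-DSD satisfies*
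$$\overline\alpha\ge\min\Big\{\frac\nu d+\frac12,\ \frac\nu{d-1}\Big\}.$$

The proof, in Appendix A.3, shows that persistently slow convergence forces the near-optimal sets to be thin. Local probes give a much larger gain.

**Theorem 3.** *Under Assumptions 1 and 2, for every $f\in\mathcal H$, HEI-LP satisfies almost surely*
$$\overline\alpha\ge\frac{\nu}{\overline D}+\frac{\nu}{d-\overline D}\ge\frac{4\nu}{d},\qquad \underline\alpha\ge\frac{\nu d}{\overline D\,(d-\underline D)}.$$
*In particular, for every regular $f\in\mathcal H$, almost surely*
$$r_n\le n^{-4\nu/d+o(1)}\quad\text{as }n\to\infty.$$

The proof is in Appendix A.4. The term $\nu/\overline D$ comes from the global steps, which are effective when the near-optimal set is small. The term $\nu/(d-\overline D)$ comes from the probes, which are effective when it is large.

Finally, we show how far such results can go. A *sequential method* is any rule that selects each point as a measurable function of the past data and a random seed.

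**Theorem 4.** *Under Assumption 1, fix any sequential method.*

*(i) For every positive sequence $\epsilon_n\to0$, some $f\in\mathcal H$ has $r_n\ge\epsilon_nn^{-\nu/d}$ infinitely often, almost surely.*

*(ii) For every $D\in(0,d)$, some $f\in\mathcal H$ with $\overline D=D$ has $\overline\alpha\le\nu/D+\nu/(d-D)$ almost surely. For $D=d/2$, this bound is $4\nu/d$.*

*(iii) If the method is deterministic, some $f\in\mathcal H$ has $\overline\alpha\le\nu/d+1/2$.*

The proof is in Appendix A.5. By (i), the $o(n^{-\nu/d})$ bound cannot be sharpened for all $f$ and all large $n$. The exceptional sample sizes in (3) are therefore unavoidable. By (ii), the bound on $\overline\alpha$ in Theorem 3 is optimal for each $\overline D\in(0,d)$. By (iii), Theorem 2 is optimal among deterministic methods when $\nu\ge d(d-1)/2$, and randomization is necessary for Theorem 3 when $d<6\nu$.

The table lists the exponents for the Matérn kernel with $\nu=5/2$.

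| $d$ | Chen et al., Theorem 1 | Minimax | HEI-DSD, bound on $\overline\alpha$ | HEI-LP, bound on $\overline\alpha$ (and on $\underline\alpha$ for regular $f$) |
|---|---|---|---|---|
| 2 | 1/2 | 5/4 | 7/4 | 5 |
| 5 | 1/5 | 1/2 | 5/8 | 2 |
| 10 | 1/10 | 1/4 | 5/18 | 1 |

## 5 Conclusion

HEI converges faster than the minimax rate on every objective in its RKHS. With local probes, it keeps the minimax guarantee and attains the optimal individual exponent $4\nu/d$.

Our results assume exact maximization and are asymptotic, so they do not establish a gain at small budgets. We have not determined the exact exponent of unmodified HEI when $\nu<\max\{1/2,d(d-1)/2\}$. We also leave open whether $4\nu/d$ is optimal within the class of regular objectives alone.

## Appendix A: Proofs

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the domain, the model, the initial design and a bound $R$ on $\|f\|$.

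### A.1 Supporting Lemmas

We use the following standard facts. Put $\mu=\lceil m\rceil$. For a cell $Q$, let $Q^*$ be the concentric cube with three times its side.

**(F1)** The RKHS of $K_\theta$ on $\Omega$ consists of the restrictions of functions in $H^m(\mathbb R^d)$. Its norm $\|\cdot\|_\theta$ is equivalent to the restriction norm, uniformly for $\theta^L\le\theta\le\theta^U$ (Bull, 2011, Lemmas 1–4). A fixed smooth bump rescaled to width $h\le1$ has norm at most $Ch^{-\nu}$.

**(F2)** Extend $g\in\mathcal H$ to $\mathbb R^d$ with minimal norm. For each cell $Q$ there is a polynomial of degree at most $\mu$, depending linearly on $g$, whose uniform error $E_Q(g)$ on $Q^*$ satisfies
$$\sum_{Q\text{ of side }h}E_Q(g)^2\le Ch^{2\nu}\|g\|^2. \tag{4}$$
Indeed, $E_Q(g)\le Ch^{m-d/2}|g|_{H^m(Q^*)}$ by Dupont and Scott (1980), Sobolev embedding and scaling, and the cubes $Q^*$ have bounded overlap.

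**(F3)** Let $P\ne0$ be a polynomial of degree at most $\mu$, and write $\|P\|_{Q^*}=\max_{Q^*}|P|$. The set $\{x\in Q^*:|P(x)|\le\eta\|P\|_{Q^*}\}$ has volume at most $C\eta^{1/\mu}|Q|$ (Brudnyi and Ganzburg, 1973). If $Q$ is divided into $L^d$ equal closed cubes, at most $C_0L^{d-1}$ of them contain a zero of $P$, by the tube-volume bound of Wongkew (1993). Both constants depend only on $d$ and $\mu$, and we take $C_0\ge1$.

Write $K_x=K_{\theta^U}(\cdot,x)$ and $\mathcal V_n=\{g\in\mathcal H:g(x_i)=0\text{ for }i\le n\}$. Define
$$S_n(x)=\operatorname{dist}\big(K_x,\operatorname{span}\{K_{x_1},\dots,K_{x_n}\}\big)=\sup\{g(x):g\in\mathcal V_n,\ \|g\|\le1\}.$$
Testing with a bump gives
$$c\min_{i\le n}\|x-x_i\|_\infty^\nu\le S_n(x)\le1. \tag{5}$$

The first lemma adapts the comparison inequalities of Bull (2011).

**Lemma 1.** *For $x\in\Omega$ and $n\ge n_{\rm ini}$,*
$$c\{y_n^*-f(x)+S_n(x)\}\le\mathrm{HEI}_n(x)\le(y_n^*-f(x))_++CS_n(x). \tag{6}$$
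*If $p\ge1$, $\nu_n\ge p+2$ and $\mathrm{HEI}_n(x)\ge t>0$, then*
$$f(x)-y_n^*\le C_pS_n(x)\{1+(S_n(x)/t)^{1/p}\}. \tag{7}$$

*Proof.* The kriging weights minimize the norm of the functional $g\mapsto g(x)-\sum_iw_ig(x_i)$ subject to annihilating the basis functions. The minimum is $s_n(x)$. Hence $|f-\hat f_n|\le Cs_n$ and, by duality,
$$s_n(x)=\sup\Big\{g(x):g\in\mathcal V_n,\ \min_\beta\|g-\mathbf p^\top\beta\|_{\theta_n}\le1\Big\}.$$
Suppose $g\in\mathcal V_n$ and $\|g-\mathbf p^\top\beta\|_{\theta_n}\le1$. Then $|\mathbf p^\top\beta|\le1$ on the initial design, so the rank condition bounds $\beta$, and hence $\|g\|$. Together with (F1), this gives $cS_n\le s_n\le CS_n$. Also $n\hat\sigma_n^2\le\|f\|_{\theta_n}^2$, so $c\le\tilde\sigma_n\le C$.

The upper bound in (6) follows from $\mathbb E|W_n|\le C$. For the lower bound, use
$$\mathrm{HEI}_n\ge\mathbb P(W_n\ge u)\,(I_n+u\tilde\sigma_ns_n)_+$$
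with a sufficiently large constant $u$. The probability is bounded below uniformly in $n$.

If $I_n(x)<0$, then (2) gives $t\le(\tilde\sigma_ns_n(x))^{p+1}\,\mathbb E|W_n|^{p+1}/|I_n(x)|^p$. These moments are bounded uniformly for $\nu_n\ge p+2$. Since $f-y_n^*\le-I_n+CS_n$, inequality (7) follows. ∎

The next lemma localizes a determinant argument used by DeVore et al. (2013), Wenzel et al. (2023), and Vazquez and Petit (2026).

**Lemma 2.** *Let $U$ be a union of $J$ cells of equal side, with total volume $V$. Suppose $k\ge1$ steps have $x_{n+1}\in U$ and $S_n(x_{n+1})\ge t$. Then, for a constant $C_1$,*
$$t\le Ck^{-\nu/d}\,V^{(\nu/d)(1-C_1J/k)_+}. \tag{8}$$
*In particular, at most $Ct^{-d/\nu}$ steps have $S_n(x_{n+1})\ge t$. At most $C\log(2/h)$ steps query a given cell of side $h$ with $S_n(x_{n+1})\ge h^\nu$.*

*Proof.* By (F2), the vectors $K_x$ with $x$ in one cell of side $h$ lie within $Ch^\nu$ of a subspace of bounded dimension. Subdividing $[0,1]^d$ therefore places all $K_x$ within $Cj^{-\nu/d}$ of a subspace of dimension at most $j$. For $x\in U\cap\Omega$ and $j\ge CJ$, subdividing $U$ improves this distance to $C(V/j)^{\nu/d}$.

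Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of the Gram matrix of the $k$ queried points. The sum $\sum_{i>j}\lambda_i$ is at most $k$ times the square of the distance bound. Taking $j=\lfloor i/2\rfloor$, and using $\lambda_1\le k$, gives
$$\lambda_i\le Ck\,i^{-1-2\nu/d}.$$
For $i>C_1J$, with $C_1$ a suitable integer, this holds with an additional factor $V^{2\nu/d}$.

By Gram–Schmidt, the determinant is at least $t^{2k}$. Multiplying the eigenvalue bounds and using $k!\ge(k/e)^k$ proves (8).

The first consequence is the case $U=[0,1]^d$. For the second, take $J=1$, $V=h^d$ and $t=h^\nu$. If $k\ge\log(2/h)$, the last factor in (8) is at most $Ch^\nu$, which forces $k\le C$. ∎

Every step of HEI-DSD counts as global. Let $H_n=\max_\Omega\mathrm{HEI}_n$, and let $T(t)$ be the number of global steps with $H_n\ge t$.

**Lemma 3.** *Let $0<t\le1$.*

*(a) Fix $p\ge1$. All but $C_p\log(2/t)$ of the steps counted by $T(t)$ satisfy, with $S=S_n(x_{n+1})$,*
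$$S\ge ct,\qquad\Delta(x_{n+1})\le C_pS(S/t)^{1/p}. \tag{9}$$
*Consequently, $T(t)\le Ct^{-d/\nu}$.*

*(b) If $N\ge2T(t)+n_{\rm ini}+2$, then $r_N\le Ct$. Moreover, each $x\in\Omega$ with $\Delta(x)\le r_N$ lies within $Ct^{1/\nu}$ of $\{x_1,\dots,x_N\}$.*

*Proof.* At a global step, (6) gives $r_n\le CH_n$ and $H_n\le r_n-r_{n+1}+CS$.

Suppose $H_n\ge t$ and the term $CS$ is at most $H_n/2$. Then $r_n-r_{n+1}\ge\max\{cr_n,t/2\}$. Since $r_n\le2R$, this occurs at most $C\log(2/t)$ times.

At every other counted step, $S\ge cH_n\ge c\max\{t,r_n\}$. After discarding the boundedly many steps with $\nu_n<p+2$, inequality (7) gives (9). Lemma 2 then bounds $T(t)$.

In (b), some global step $n\le N$ has $H_n<t$. Hence $r_N\le r_n\le Ct$. If $\Delta(x)\le r_N$, then $f(x)\le y_n^*$, so (6) gives $S_n(x)\le Ct$. Now apply (5). ∎

Each of the first $N$ design points has $\Delta\ge r_N$. Therefore, whenever $\{\Delta\le r_N\}$ lies within distance $h$ of these points,
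$$\max_{Q^*\cap\Omega}\Delta\ge r_N\quad\text{for every cell }Q\text{ of side at least }h. \tag{10}$$

**Lemma 4.** *Let $D>\overline D$. For all $N$ beyond a nonrandom threshold depending on $f$ and $D$, we have $r_N\le N^{-\nu/D}$, and $\{\Delta\le r_N\}$ lies within $N^{-1/D}$ of $\{x_1,\dots,x_N\}$.*

*Proof.* Choose $D'\in(\overline D,D)$. Allowing constants to depend on $f$ and $D'$, we have $M(h)\le Ch^{-D'}$.

Group the steps satisfying (9) by the dyadic $h$ with $h^\nu\le S<(2h)^\nu$. There are $O(\log(2/t))$ groups, and $h\ge ct^{1/\nu}$ in each. Within a group, $\Delta(x_{n+1})\le(Gh)^\nu$, where $G\ge1$ is a power of two with $G\le C_pt^{-1/(p\nu)}$.

If $Gh\le1$, these queries are covered by $G^dM(Gh)$ cells of side $h$. Otherwise, $h^{-d}\le G^d$ cells suffice. Applying the last assertion of Lemma 2 in each cell gives
$$T(t)\le C_p\,t^{-(D'+d/p)/\nu}\log^2(2/t).$$
Choose $p$ and $D''$ with $D'+d/p<D''<D$, and apply Lemma 3(b) with $t=N^{-\nu/D''}$. ∎

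### A.2 Proof of Theorem 1

The main step shows that a large gap forces a small sublevel set.

**Lemma 5.** *Suppose $n\ge C$ and $r_n\ge\epsilon n^{-\nu/d}$. Let $L\ge2$ be a power of two. Then $\{\Delta\le r_n/L\}$ is covered by $J\le nL^d$ cells of a common side at least $n^{-1/d}/L$, with total volume*
$$V\le C\Big(L^{-1/\mu}+\frac{L^2}{\epsilon^2n}\Big).$$

*Proof.* By Lemma 3, inequality (10) holds at time $n$ for some dyadic $h\le1$ with $n^{-1/d}\le h\le Cn^{-1/d}$. We cover the sublevel set by the cells of side $h/L$ that meet it.

By (4), at most $CL^2\epsilon^{-2}$ cells $Q$ of side $h$ have $E_Q(f)>r_n/L$. Their total volume is at most $CL^2/(\epsilon^2n)$.

For any other $Q$, some polynomial $P$ is within $r_n/L$ of $\Delta$ on $Q^*\cap\Omega$. By (10), $\|P\|_{Q^*}\ge r_n/2$. Equivalence of norms on polynomials gives $|\nabla P|\le C\|P\|_{Q^*}/h$ on $Q$.

It follows that $|P|\le C\|P\|_{Q^*}/L$ throughout each subcell of $Q$ in our cover. By (F3), these subcells have total volume at most $CL^{-1/\mu}|Q|$. Summing over $Q$ finishes the proof. ∎

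*Part (i).* Apply Lemma 3 with $t$ a large multiple of $n^{-\nu/d}$. Small $n$ are covered by $r_n\le2R$.

*Part (ii).* We choose a large constant $A_1$ and then a much larger $A$. The other constants below depend on neither. Take a power of two $L\in[\epsilon^{-A_1},2\epsilon^{-A_1})$.

For $A\ge3A_1+2$ and $A$ large, Lemma 5 covers $\{\Delta\le r_n/L\}$ by a union $U$ of $J$ cells with
$$V\le C\epsilon^{A_1/\mu},\qquad J\le C\epsilon^{A-dA_1}N.$$
Set $t=\epsilon N^{-\nu/d}/C_2$, where $C_2\ge1$ is the constant in Lemma 3(b). We count the steps that satisfy (9) with $p=1$.

By Lemma 2, at most $N/8$ of them have $S\ge C_3N^{-\nu/d}$, for a suitable constant $C_3$. Each remaining step queries a point with
$$\Delta\le CS^2/t\le C\epsilon^{-1}N^{-\nu/d}\le C\epsilon^{A\nu/d-2}\,r_n\le r_n/L,$$
provided $A$ is large. These points lie in $U$.

Suppose there are more than $N/8$ of them. For large $A$ we have $N/8\ge2C_1J$, so (8) gives
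$$c\epsilon\le V^{\nu/(2d)}\le C\epsilon^{A_1\nu/(2d\mu)}.$$
For large $A_1$, this fails for every $\epsilon\le1/2$.

Hence $T(t)\le N/4+C\log(2/t)\le N/4+C\log N$. Since $N\ge2^A$, Lemma 3(b) applies when $A$ is large. It gives $r_N\le\epsilon N^{-\nu/d}$.

*Part (iii).* If $r_n<n^{-\nu/d-1/8}$ for all large $n$, we are done. Otherwise, apply Lemma 5 for infinitely many $n$, with $\epsilon=n^{-1/8}$ and $L\asymp n^{1/4}$. This gives $V\le Cn^{-1/(4\mu)}$.

Take a dyadic $\ell\asymp n^{-A_2}$, where $A_2=1+1/d+1/\nu$. For large $n$, we have $\ell^\nu\le r_n/L$ and $\ell\le n^{-1/d}/L$. Thus $M(\ell)\le CV\ell^{-d}$, and
$$\overline D=\underline D\le d-\frac1{4\mu A_2}.$$
Lemma 4 gives $\underline\alpha\ge\nu/\overline D$, which completes the proof. ∎

### A.3 Proof of Theorem 2

Constants here may depend on $f$. Suppose the claim fails. Then $r_n\ge n^{-\alpha}$ for all large $n$, for some positive $\alpha$ below the stated bound.

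Put $\gamma_0=\alpha\overline D$. Lemma 4 gives $\gamma_0\ge\nu$, and $\alpha<m/d$ gives $\gamma_0<m$. Fix $\gamma\in(\gamma_0,m)$ and $D\in(\overline D,\gamma/\alpha)$. Applying Lemma 4 and (10) with $N=\lceil h^{-D}\rceil$ shows that
$$\max_{Q^*\cap\Omega}\Delta\ge h^\gamma \tag{11}$$
for every cell $Q$ of sufficiently small side $h$.

Fix a power of two $L\ge2$. There is $\eta\in(0,1/2]$, depending on $L$, such that for every nonzero polynomial $P$ of degree at most $\mu$, the set $\{|P|\le4\eta\|P\|_{Q^*}\}$ meets at most $C_0L^{d-1}$ of the $L^d$ subcubes of $Q$. Otherwise, rescale $Q$ to the unit cube and take a limit of normalized polynomials as $\eta\to0$. The limit would contradict (F3).

Let $h_j=L^{-j}$, and let $M_j$ count the cells of side $h_j$ that meet $\{\Delta\le\eta h_j^\gamma\}$. By (4), at most $C_Lh_j^{-2(\gamma-\nu)}$ cells of this side have $E_Q(f)>\eta h_j^\gamma$.

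In any other cell, for large $j$, the polynomial approximating $\Delta$ has $\|P\|_{Q^*}\ge h_j^\gamma/2$ by (11). It satisfies $|P|\le2\eta h_j^\gamma$ wherever $\Delta\le\eta h_j^\gamma$ in that cell. Therefore
$$M_{j+1}\le C_0L^{d-1}M_j+C_LL^{2j(\gamma-\nu)}.$$
With $D_1=\max\{d-1,2(\gamma-\nu)\}$, induction gives $M_j\le C_L(2C_0)^jh_j^{-D_1}$.

Given a small dyadic $h$, take the largest $j$ with $\eta h_j^\gamma\ge h^\nu$. Then $h_j\asymp h^{\nu/\gamma}$, $h_j\ge h$, and $M(h)\le M_j(h_j/h)^d$. Consequently,
$$\overline D\le d-\frac\nu\gamma\big\{d-D_1-\log_L(2C_0)\big\}.$$
Let $L\to\infty$ and then $\gamma\downarrow\gamma_0$. Dividing by $\gamma_0$ yields
$$\frac1\alpha\le\max\Big\{\frac{d\gamma_0-\nu}{\gamma_0^2},\ \frac{2m(\gamma_0-\nu)}{\gamma_0^2}\Big\}.$$

Suppose $d\ge2$. The first term decreases for $\gamma_0\ge\nu$, so it is at most $(d-1)/\nu$. The second term increases up to $\gamma_0=2\nu$ and then decreases. If $m\le2\nu$, it is at most its value at $m$, which is $d/m$. If $m>2\nu$, it is at most $m/(2\nu)\le(d-1)/\nu$, since then $m<d\le2(d-1)$.

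If $d=1$ and $\nu\ge1/2$, the second term dominates the first, and $m\le2\nu$. The maximum is then at most $1/m$. Each case contradicts the choice of $\alpha$. ∎

### A.4 Proof of Theorem 3

*Step 1: the effect of one probe.* Consider a probe with region $U=\Omega\cap B(z,\ell)$, and put $g_n=y_n^*-\min_Uf$. This sequence is nonincreasing and at most $2R$. At each local step of the probe, (6) gives
$$g_n\le C(g_n-g_{n+1})+CS_n(x_{n+1}).$$
While $g_n>2C\ell^\nu$, each such step either has $S_n(x_{n+1})\ge\ell^\nu$ or reduces $g_n$ by a fixed factor.

The region is covered by boundedly many cells of side $\ell$. By Lemma 2, the first alternative occurs at most $C\log(2/\ell)$ times. The same bound holds for the second. So a probe with at least $C\log(2/\ell)$ local steps ends with
$$y_n^*\le\min_Uf+C\ell^\nu. \tag{12}$$

*Step 2: some probe finds a good region.* Fix $D>\overline D$ and $A'>0$. We claim that, almost surely, for all large $N$ and all dyadic $\ell\in[N^{-A'},1]$,
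$$M(\ell)\,\ell^d\ge N^{-d/D}\quad\Longrightarrow\quad r_{2N}\le C\ell^\nu. \tag{13}$$
Choose $D_0\in(\overline D,D)$ and put $h=N^{-1/D_0}$. Fix $\ell$ satisfying the hypothesis, and condition on the history up to the $N$th evaluation. We may assume $r_N>\ell^\nu$.

By Lemma 4, $\ell<h$, and $\{\Delta\le\ell^\nu\}$ lies within $h$ of the first $N$ design points. Let $G$ be the set of points of $\Omega$ within $\ell$ of this sublevel set. Then $G$ lies within $2h$ of those design points.

Convexity gives $|\Omega\cap B(x,\ell)|\ge c\ell^d$ for $x\in\Omega$. Pick a point of the sublevel set in each of the $M(\ell)$ cells that meet it. The balls of radius $\ell$ about these points have bounded overlap, so $|G|\ge cM(\ell)\ell^d$.

Consider a probe that starts at a step in $[N,2N)$. Restrict attention to the draws with $2^{-j}\in[2h,4h)$ and $2^{-j'}=\ell$, which are available for large $N$. Conditionally on the past, the probe has radius $\ell$ and center in $G$ with probability at least
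$$\frac{c|G|}{Nh^d\log^4N}.$$
At least $cN/\log^2N$ probes start and finish in this interval. The probability that all of them miss is therefore at most
$$\exp\big(-c|G|h^{-d}/\log^6N\big)\le\exp\big(-cN^{d/D_0-d/D}/\log^6N\big).$$
This is summable over $N$ and the $O(\log N)$ values of $\ell$.

The region of a successful probe contains a point with $\Delta\le\ell^\nu$. For large $N$, the probe is long enough for (12) to hold. The Borel–Cantelli lemma proves (13). By countability, (13) holds almost surely for all rational $D>\overline D$ and all integers $A'$.

*Step 3: the exponents.* Let $D'<\underline D$, where $D'$ may be negative. Then $M(\ell)\ge\ell^{-D'}$ for all small $\ell$. For each large $N$, take the smallest dyadic $\ell$ with $\ell^{d-D'}\ge N^{-d/D}$. By (13),
$$r_{2N}=O\big(N^{-\nu d/\{D(d-D')\}}\big). \tag{14}$$
Since $r_n$ is monotone, letting $D\downarrow\overline D$ and $D'\uparrow\underline D$ proves the bound on $\underline\alpha$.

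If instead $D'<\overline D$, then $M(\ell)\ge\ell^{-D'}$ for infinitely many dyadic $\ell$. Taking $N=\lceil\ell^{-D(d-D')/d}\rceil$ gives (14) along a subsequence. Letting $D$ and $D'$ tend to $\overline D$ yields
$$\overline\alpha\ge\frac{\nu d}{\overline D(d-\overline D)}=\frac\nu{\overline D}+\frac\nu{d-\overline D}.$$
Finally, $\overline D(d-\overline D)\le d^2/4$. ∎

### A.5 Proof of Theorem 4

For (i) and (ii), we nest the hidden bumps used in the minimax argument of Bull (2011). Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in the open unit cube and equal to one on the concentric cube of half the side. Let $\psi_Q$ be its rescaling to a cube $Q$. Start with $f_0=0$ and a cube $P_0\subset\Omega$ of side $h_0/2$.

Suppose $f_{j-1}$ equals its minimum throughout a cube $P_{j-1}$ of side $h_{j-1}/2$. Given an integer $n_j$, divide $P_{j-1}$ into equal cubes of side
$$h_j=\frac{h_{j-1}}{2\lceil(2^jn_j)^{1/d}\rceil}.$$
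There are at least $2^jn_j$ of them. So there is one, $Q_j$, whose interior is visited with probability at most $2^{-j}$ during the first $n_j$ evaluations of $f_{j-1}$. Define
$$f_j=f_{j-1}-2^{-j}h_j^\nu\psi_{Q_j},$$
and let $P_j$ be the cube concentric with $Q_j$ of half its side. By (F1), $f_j$ converges to some $f\in\mathcal H$.

The functions $f$ and $f_{j-1}$ agree outside the interior of $Q_j$. With the same seed, their runs therefore agree until that interior is visited. Outside it, $\Delta\ge2^{-j}h_j^\nu$. By Borel–Cantelli, almost surely
$$r_{n_j}\ge2^{-j}h_j^\nu\quad\text{for all large }j. \tag{15}$$

*Part (i).* The right side of (15) is at least $c_jn_j^{-\nu/d}$, where $c_j>0$ depends only on the earlier choices. Choose $n_j>n_{j-1}$ so large that $\epsilon_{n_j}\le c_j$.

*Part (ii).* Put $\rho=d/(d-D)>1$ and $n_j=\lceil2^{\rho^j}\rceil$. Then
$$\log_2(1/h_j)=(1+o(1))\frac{\rho^{j+1}}{d(\rho-1)}.$$
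For $n_{j-1}\le n\le n_j$, inequality (15) gives $r_n\ge2^{-j}h_j^\nu$. Hence
$$\overline\alpha\le\frac\nu d\cdot\frac{\rho^2}{\rho-1}=\frac\nu D+\frac\nu{d-D}.$$
The ratio $\rho^2/(\rho-1)$, with minimum 4, is the one familiar from doubling strategies in online search.

It remains to compute $\overline D$. If $2^{-j-1}h_{j+1}^\nu\le\ell^\nu<2^{-j}h_j^\nu$, then $\{\Delta\le\ell^\nu\}\subset Q_j$. Since $h_{j+1}=h_j^{\rho+o(1)}$, we get
$$M(\ell)\le C(h_j/\ell)^d\le\ell^{-D-o(1)}.$$
Conversely, $\Delta\le h_j^\nu$ on $P_{j-1}$. For dyadic $\ell\in[h_j,2h_j)$, this gives $M(\ell)\ge c(h_{j-1}/h_j)^d=\ell^{-D+o(1)}$. Thus $\overline D=D$.

*Part (iii).* Take a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Set
$$h_j=c_0(j^22^j)^{-1/d},\qquad t_j=j^{-2}2^{-j/2}h_j^\nu,\qquad f_0=0.$$
Run the method on $f_{j-1}$ for $2^j$ evaluations. Let $g_j$ be the sum of those functions $\chi(\cdot/h_j-i)$, $i\in\mathbb Z^d$, whose support contains a queried point. There are at most $3^d2^j$ terms. We have $0\le g_j\le1$, and $g_j=1$ at all these points. Define $f_j=f_{j-1}-t_j(1-g_j)$.

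Bounded overlap gives $\|g_j\|_{H^s}\le C2^{j/2}h_j^{d/2-s}$ for integers $0\le s\le\mu$. Interpolation extends this to $s=m$. Hence $\|f_j-f_{j-1}\|\le Cj^{-2}$, and $f_j$ converges to some $f\in\mathcal H$.

By induction, the modifications from stage $j$ onward leave the first $2^j$ queries and their values unchanged. These values are therefore at least $-\sum_{i<j}t_i$.

The support of $g_j$ has volume at most $6^dc_0^dj^{-2}$. For small $c_0$, some point of $\Omega$ lies outside all these supports, and there $f=-\sum_it_i$. Consequently,
$$r_{2^j}\ge t_j=c_0^\nu\,j^{-2-2\nu/d}\,2^{-j(\nu/d+1/2)}.$$
Monotonicity of $r_n$ gives $\overline\alpha\le\nu/d+1/2$. ∎
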